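# Polynomial-time blind separation of dependent, randomly perturbed sources based on endpoint estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation; Dependent sources; Endpoint estimation; Discriminacy; Deflation; Smoothed analysis

## Abstract

Contrasts based on endpoints depend only on the support of the sources, which suggests that they can do without independence. This paper turns that idea into a polynomial-time algorithm. The mixture is linear, invertible and noise-free. Each source takes its values in an interval, or in a half-line with a light tail. The sources are independent only conditionally on a hidden variable, which is arbitrary, and their conditional laws are bounded below by a fixed positive density. In particular, any random vector in the unit cube is admissible once each coordinate is redrawn uniformly with a small fixed probability. All $n$ sources are recovered with interference at most $\varepsilon$ from $(n/\varepsilon)^C$ observations and operations, where $C$ depends only on the density and tail bounds. Sources with atoms of fixed conditional mass at their endpoints are recovered exactly. As a consequence, a non-negative factorization with a full-rank left factor can be computed exactly in smoothed polynomial time, provided the right factor is bounded, has enough columns and is perturbed by a fixed amount.

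## 1. Introduction

Provable methods for blind source separation (BSS) mostly rest on independence. When it holds, third- and fourth-order moments lead to polynomial-time algorithms [1,3,10], some of which tolerate a small fraction of corrupted observations [15]. Many signals, however, are driven by common causes that are never observed.

Bounded sources offer another route. The range of an output remains a contrast for dependent sources whose support is a box [26], and bounded component analysis builds on the same principle [8,9]. Lee, Vrins and Verleysen [16] introduced the least absolute endpoint (LAE) to deal with sources that are bounded on one side. They emphasized discriminacy, that is, the absence of spurious local minima. These are properties of the true support. In high dimension, a sample of polynomial size fills very little of that support, so they do not yield an efficient algorithm.

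Known guarantees for dependent sources require a specific structure. Examples are dependence through the variances only [13], pairwise mean independence [18], an observed conditioning variable [14], sparsity together with moment conditions or random values [4,5], and separability in non-negative matrix factorization (NMF) [2]. Sufficient scattering gives identifiability [11], but through a non-convex problem. In the worst case, NMF is intractable under the exponential time hypothesis [2].

This paper shows that endpoints make such structure unnecessary, as long as each source keeps a fixed amount of randomness of its own and has a light tail. The common causes may have any law and any dimension. They may create strong correlations or exponentially many modes. The mixing matrix may have any condition number. The result is thus a smoothed analysis in the sense of [20], in which the sources are perturbed, whereas [6] perturbs the model parameters. To our knowledge, no polynomial-time method was known in this setting.

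The proof combines three observations.

- Because of the endpoints, some polynomial vector field is small on the data and yet has a large average divergence. The Jacobian of any such field, suitably normalized, reveals a direction along which some source varies appreciably.
- The convex hull of the sample nearly fills the support within any fixed distance of the mean. One linear program then turns a crude direction into an accurate source.
- Dependence can make this linear program fail, but only in a small fraction of mutually orthogonal directions. Failures can be detected and removed.

Several tools come from earlier work. The divergence criterion is a regularized form of score matching [12], and derivatives of the log-density were used for BSS in [23]. Spectral clipping followed by a random Gaussian contraction comes from tensor decomposition [17,19]. Convex criteria under a linear normalization appear in [21,25].

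Section 2 defines the model and states the theorem. Sections 3 and 4 study the divergence contrast and the empirical endpoint contrast. Section 5 assembles the algorithm, Section 6 applies it to worst-case data, and Section 7 concludes.

## 2. The framework of dependent sources

The observations are independent copies of $\mathbf x=\mathbf{As}+\mathbf b$. The invertible $n\times n$ matrix $\mathbf A$ and the vector $\mathbf b$ are unknown, and $n\ge2$.

### 2.1. Source model

Let $0<\sigma\le1/2$. The vector $\mathbf s$ is called *$\sigma$-regular* if there are a hidden random variable $H$, intervals $I_j\in\{[0,1],[0,\infty)\}$ and exponents $\kappa_j\in[1,2]$ with the following properties.

- $\mathcal A_1$ (*conditional independence*): given $H$, the sources are independent, and $s_j\in I_j$.
- $\mathcal A_2$ (*own randomness*): given $H$, the law of $s_j$ is at least $\sigma\exp(-t^{\kappa_j}/\sigma)\,dt$ on $I_j$.
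- $\mathcal A_3$ (*tail*): $\mathrm E\exp(\sigma s_j^{\kappa_j})\le1/\sigma$.

The conditional laws need not have densities. Both kinds of sources in the experiments of [16] are admissible, with $H$ constant. The algorithm knows only $n$, $\sigma$ and the accuracy $\varepsilon$.

An *operation* is an arithmetic operation on reals, a Gaussian draw, or a singular value decomposition or linear program of polynomial size.

**Theorem 1** (*Separation of dependent sources*). *For every $\sigma$ there are a constant $C$ and a randomized algorithm with the following property. Let $\mathbf s$ be $\sigma$-regular and $0<\varepsilon\le1/2$. The algorithm uses at most $(n/\varepsilon)^C$ observations and operations, and returns a matrix $\mathbf B$. With probability at least $1-\varepsilon$, after reordering the rows, the entries $c_{jk}$ of $\mathbf{BA}$ satisfy*

$$c_{jj}\ne0,\qquad \sum_{k\ne j}|c_{jk}|\le\varepsilon|c_{jj}|\qquad(1\le j\le n),\tag{1}$$

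*and $c_{jj}>0$ whenever $I_j$ is a half-line. If each finite endpoint of $I_j$ has conditional probability at least $\sigma$ given $H$, then moreover $c_{jk}=0$ for all $k\ne j$.*

All constants below depend on $\sigma$ only, and $c,C$ may change from line to line. Set

$$\eta\doteq c(\varepsilon/n)^3,\qquad h\doteq\eta^5,$$

with $c$ small enough. *With high probability* means with failure probability at most $\varepsilon/(20n^2)$. Observations are used in independent batches of size $N=(n/\varepsilon)^C$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms.

Put $\Omega\doteq\prod_jI_j$, $\boldsymbol\mu\doteq\mathrm E\mathbf s$, $\sigma_0\doteq\sigma e^{-1/\sigma}$ and $c_1\doteq\sigma_0/2$. By $\mathcal A_2$, each conditional law contains the uniform law on $[0,1]$ with weight $\sigma_0$. We can therefore write

$$s_j=\iota_j\theta_j+(1-\iota_j)s_j'.\tag{2}$$

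Here $\iota_j$ is Bernoulli with mean $\sigma_0$, $\theta_j$ is uniform on $[0,1]$, and these $2n$ variables are independent of each other and of $\mathbf s'$. It follows that $\Omega$ contains the ball of radius $c_1$ around $\boldsymbol\mu$. Also $\mathrm{Cov}(\mathbf s)\succeq\mathrm E\,\mathrm{Cov}(\mathbf s\mid H)\succeq(\sigma_0/12)\mathbf I$. Together with $\mathcal A_3$, this gives

$$(\mathrm Ef^4)^{1/2}\le Cn\,\mathrm Ef^2\quad\text{for every affine function }f\text{ of }\mathbf s.\tag{3}$$

**Lemma 1** (*Integration by parts*). *Let $\chi(t)=6t(1-t)$, $\beta_j=1-\iota_j\chi(\theta_j)/\sigma_0$ and $\gamma_j=\iota_j\chi'(\theta_j)/\sigma_0$. The $\beta_j$ are independent and centered, and every polynomial $f$ satisfies*

$$\mathrm E[\beta_j\,\partial_jf(\mathbf s)]=\mathrm E[\partial_jf(\mathbf s)]+\mathrm E[\gamma_jf(\mathbf s)].\tag{4}$$

**Proof.** The function $\chi$ has integral one on $[0,1]$ and vanishes at both ends. Condition on $\iota_j=1$ and on the other sources, and use $\int_0^1\chi\,\partial_jf=-\int_0^1\chi'f$. □

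The variables $\beta_j$ and $\gamma_j$ serve only in the analysis.

### 2.2. Whitening

A first batch provides the sample mean $\bar{\mathbf x}$ and a matrix $\mathbf V$ that whitens the sample covariance. Let

$$\mathbf z\doteq\mathbf V(\mathbf x-\bar{\mathbf x})=\mathbf M(\mathbf s-\bar{\mathbf s}),\qquad\mathbf M\doteq\mathbf{VA}.$$

Denote by $\mathbf a_j$ the columns of $\mathbf M$ and by $\mathbf v_j$ the rows of $\mathbf M^{-1}$. These are dual bases, and $\partial_j$ is the derivative along $\mathbf a_j$.

The matrix $\mathbf M^{-1}\mathbf M^{-\mathrm T}$ is the sample covariance of $\mathbf s$. By Chebyshev's inequality, with high probability $|\bar{\mathbf s}-\boldsymbol\mu|\le\eta$, $\frac12\mathbf I\preceq\mathrm{Cov}(\mathbf z)\preceq2\mathbf I$, and

$$\|\mathbf M\|^2\le K,\qquad|\mathbf v_j|^2\le K\tag{5}$$

for a constant $K$. We condition on this batch. We also take $K$ larger than $\mu_j+1$, $2\mathrm E\beta_j^2$ and $2\mathrm E\gamma_j^2$.

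Whitening does not make $\mathbf M$ orthogonal here: $\|\mathbf M^{-1}\|$ can be of order $\sqrt n$.

Suppose that the sources in a set $J$ have been extracted, and let $d\doteq n-|J|\ge1$. A subspace $\mathcal U$, with orthogonal projector $\mathbf P$, is *admissible* if

$$3d/4\le\dim\mathcal U\le d,\qquad|\mathbf{Pv}_j|\le2Kn\eta\quad(j\in J).\tag{6}$$

## 3. A contrast function based on the divergence

For a variable with finite Fisher information, $\mathrm Eq'$ is bounded by a multiple of $(\mathrm Eq^2)^{1/2}$. An endpoint destroys this bound, and polynomials of bounded degree can detect it.

**Lemma 2** (*Polynomials that detect an endpoint*). *For every $\varepsilon_0>0$ there are $D$ and $K_0$, depending only on $\sigma$ and $\varepsilon_0$, and polynomials $q_j$ of degree at most $D$ with coefficients bounded by $K_0$, such that*

$$\mathrm Eq_j'(s_j)=1,\qquad\mathrm Eq_j(s_j)^2\le\varepsilon_0,\qquad\mathrm Eq_j'(s_j)^2\le K_0.$$

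**Proof.** Let $f(t)=-e^{-t/r}$ with $r=\min\{1,\sigma_0\varepsilon_0/8\}$. By (2), $m\doteq\mathrm Ee^{-s_j/r}\ge\sigma_0r/2$. Hence

$$\mathrm Ef'=\frac mr\ge\frac{\sigma_0}2,\qquad\frac{\mathrm Ef^2}{(\mathrm Ef')^2}\le\frac{r^2}m\le\frac{\varepsilon_0}4,\qquad\mathrm Ef'^2\le r^{-2}.$$

The Laguerre polynomials satisfy $|L_i(t)|\le e^{t/2}$ for $t\ge0$ and $L_i'=-\sum_{l<i}L_l$. Their generating function gives $e^{-t/r}=(1-\zeta)\sum_i\zeta^iL_i(\sigma t)$ with $\zeta=1/(1+\sigma r)$ [22]. Since $\mathrm Ee^{\sigma s_j}\le C$, this series and its derivative converge geometrically in mean square at $t=s_j$, uniformly over all $\sigma$-regular sources. Take a sufficiently long partial sum $p$ of the series of $f$, and set $q_j=p/\mathrm Ep'(s_j)$. □

Fix $\varepsilon_1=1/(64K^2)$, apply Lemma 2 with $\varepsilon_0=\varepsilon_1/(20K)$, and set $K_1=20K^2K_0$. Let $\hat{\mathrm E}$ be the average over a second batch. On polynomials $\phi(\mathbf z)$ of degree at most $D$, define the Euclidean norm

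$$\|\phi\|_*^2\doteq\frac{\hat{\mathrm E}\phi^2}{\varepsilon_1}+\frac{\hat{\mathrm E}|\nabla\phi|^2}{K_1}+\lambda|\phi|^2,$$

where $|\phi|$ is the norm of the coefficient vector and $\lambda=n^{-C}$ with $C$ large. The contrast is

$$\mathcal C(\mathbf F)\doteq\hat{\mathrm E}\operatorname{div}\mathbf F.\tag{7}$$

It is maximized over the polynomial fields $\mathbf F:\mathbb R^n\to\mathcal U$ of degree at most $D$ such that

$$\|\langle\mathbf u,\mathbf F\rangle\|_*\le|\mathbf u|\qquad(\mathbf u\in\mathcal U).\tag{8}$$

A feasible field is a linear contraction from $\mathcal U$ to the space of polynomials. Its contrast is the trace of its composition with the map $\phi\mapsto\mathbf P\hat{\mathrm E}\nabla\phi$. One singular value decomposition of this map therefore gives a maximizer.

Consider the products of two functions chosen among the $\beta_j$, the $\gamma_j$ and the monomials of degree at most $D$. There are at most $n^C$ such products, with variances at most $n^C$. If $N$ is a large enough power of $n/\varepsilon$, Chebyshev's inequality makes all their empirical means accurate to any prescribed power of $\varepsilon/n$. Thus, with high probability:

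- $\hat{\mathrm E}q_j^2\le2\varepsilon_0$, $\hat{\mathrm E}q_j'^2\le2K_0$ and $|\hat{\mathrm E}q_j'-1|\le\eta$;
- $\hat{\mathrm E}\gamma_j^2\le K$, and the matrix $(\hat{\mathrm E}\beta_i\beta_j)$ has norm at most $K$;
- identity (4) holds for $\hat{\mathrm E}$ up to an error $\eta$, for every polynomial $f(\mathbf z)$ of degree at most $D$ with $|f|^2\le K/\lambda$.

We assume these properties from now on. They do not depend on $\mathcal U$.

**Lemma 3** (*Value of the contrast*). *If $\mathcal U$ is admissible, the maximum of (7) under (8) is at least $d/2-Cn^2\eta$.*

**Proof.** Let $\mathbf F^\circ=\mathbf P\sum_{j\notin J}q_j(s_j)\mathbf a_j$. By (5),

$$|\mathbf F^\circ|^2\le K\sum_{j\notin J}q_j^2,\qquad\|\nabla\mathbf F^\circ\|_F^2\le K^2\sum_{j\notin J}q_j'^2,$$

where $\nabla\mathbf F^\circ$ is the Jacobian matrix. The coefficients of $\mathbf F^\circ$ are bounded by a fixed power of $n$. For $\lambda$ small enough, the quadratic form $\mathbf u\mapsto\|\langle\mathbf u,\mathbf F^\circ\rangle\|_*^2$ on $\mathcal U$ therefore has trace at most $d/10+d/10+1/20\le d/4$.

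Let $\mathbf P'$ project onto its eigenvectors with eigenvalue at most one. Then $\operatorname{tr}\mathbf P'\ge d/2$ and $\mathbf P'\mathbf F^\circ$ is feasible. Since $\sum_j\langle\mathbf v_j,\mathbf P'\mathbf a_j\rangle=\operatorname{tr}\mathbf P'$, condition (6) gives

$$\mathcal C(\mathbf P'\mathbf F^\circ)=\sum_{j\notin J}\langle\mathbf v_j,\mathbf P'\mathbf a_j\rangle\,\hat{\mathrm E}q_j'\ge\operatorname{tr}\mathbf P'-Cn^2\eta.\qquad\square$$

### 3.1. Extraction of a direction

The maximizer $\mathbf F$ need not resemble $\mathbf F^\circ$. Only its feasibility and its value will be used.

Set $K_2=64K^3K_1^2$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\hat{\mathrm E}[\nabla\mathbf F^{\mathrm T}\nabla\mathbf F]$ with eigenvalue at most $K_2$. With independent standard Gaussian variables $g_t$, form

$$\mathbf W\doteq\frac1{\sqrt N}\sum_{t=1}^Ng_t\,\nabla\mathbf F(\mathbf z(t))\,\boldsymbol\Pi.\tag{9}$$

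**Lemma 4** (*A direction that moves a source*). *There is a constant $c_0>0$ with the following property. If $\mathcal U$ is admissible, then with probability at least $n^{-C}$ over the $g_t$, some unit left singular vector $\mathbf a\in\mathcal U$ of $\mathbf W$ satisfies $|\langle\mathbf v_j,\mathbf a\rangle|\ge c_0$ for some $j$.*

**Proof.** Put $F_j=\langle\mathbf v_j,\mathbf F\rangle=\langle\mathbf{Pv}_j,\mathbf F\rangle$, so that $\operatorname{div}\mathbf F=\sum_j\partial_jF_j$. By (6) and (8), the indices in $J$ contribute at most $Cn^2\eta$ to $\mathcal C(\mathbf F)$. Moreover, (5) and (8) give $|\hat{\mathrm E}\gamma_jF_j|\le K\sqrt{\varepsilon_1}=1/8$.

Define $\mathbf S_j=\hat{\mathrm E}[\beta_j\nabla\mathbf F]$. Lemma 3 and the empirical form of (4) yield

$$\sum_{j\notin J}\langle\mathbf v_j,\mathbf S_j\mathbf a_j\rangle=\sum_{j\notin J}\hat{\mathrm E}[\beta_j\partial_jF_j]\ge\frac d2-\frac d8-Cn^2\eta\ge\frac d4.\tag{10}$$

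By (8), $\hat{\mathrm E}\|\nabla\mathbf F\|_F^2\le K_1d$. Bessel's inequality for the $\beta_j$, applied to each entry, gives

$$\sum_j\|\mathbf S_j\|_F^2\le KK_1d.\tag{11}$$

The rank of $\mathbf I-\boldsymbol\Pi$ is at most $K_1d/K_2$. Hence $\sum_j|(\mathbf I-\boldsymbol\Pi)\mathbf a_j|^2\le KK_1d/K_2$ by (5). By Cauchy–Schwarz, replacing $\mathbf a_j$ with $\boldsymbol\Pi\mathbf a_j$ in (10) costs at most $K^{3/2}K_1d/\sqrt{K_2}=d/8$. In view of (11), some $j\notin J$ satisfies

$$\langle\mathbf v_j,\mathbf S_j\boldsymbol\Pi\mathbf a_j\rangle\ge\frac1{16}+\frac{\|\mathbf S_j\|_F^2}{16KK_1}.$$

The left side is at most $K\|\mathbf S_j\|_F$, so $\|\mathbf S_j\|_F\le K_3\doteq16K^2K_1$. Fix this $j$.

We use the following bound on Gaussian series [24]. If $n\times n$ matrices $\mathbf G_t$ satisfy $\|\sum\mathbf G_t\mathbf G_t^{\mathrm T}\|\le v$ and $\|\sum\mathbf G_t^{\mathrm T}\mathbf G_t\|\le v$, then $\Pr(\|\sum g_t\mathbf G_t\|\ge u)\le2ne^{-u^2/(2v)}$. In (9) the first norm is at most $K_1\le K_2$ by (8), and the second is at most $K_2$ by the choice of $\boldsymbol\Pi$.

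Let $T=64K\sqrt{2K_2\log4n}$, and suppose first that $g_t$ has mean $T\beta_j(t)/\sqrt N$. With probability at least $1/2$,

$$\mathbf W/T=\mathbf S_j\boldsymbol\Pi+\mathbf E,\qquad\|\mathbf E\|\le1/(64K).$$

Then $\langle\mathbf v_j,\mathbf{Wa}_j\rangle/T\ge3/64$. The singular values of $\mathbf W/T$ that do not exceed $1/(32K)$ contribute at most $2/64$ to this quantity. By Weyl's inequality there are at most $(64KK_3)^2$ other singular values, each at most $K_3+1$. One of the corresponding left singular vectors must satisfy

$$|\langle\mathbf v_j,\mathbf a\rangle|\ge c_0\doteq\big[64\sqrt K\,(64KK_3)^2(K_3+1)\big]^{-1}.$$

It lies in the range of $\mathbf W$, hence in $\mathcal U$.

Finally, the likelihood ratio of the shifted law to the centered one has second moment $\exp(T^2\hat{\mathrm E}\beta_j^2)\le e^{T^2K}$. By Cauchy–Schwarz, the same event has probability at least $\frac14e^{-T^2K}\ge n^{-C}$ without the shift. □

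Repeat (9) $(n/\varepsilon)^C$ times, and collect the left singular vectors with nonzero singular value, with both signs. With high probability, the resulting list $\mathcal L\subset\mathcal U$ contains a unit vector with $\langle\mathbf v_j,\mathbf a\rangle\ge c_0$ for some $j$.

## 4. Discriminacy property of the empirical endpoint contrast

In this section, $\mathbf z(t)$ and $\mathbf s(t)$ refer to a third batch. Set

$$t_0\doteq K/c_0,\qquad R_0\doteq\sqrt{8K},\qquad R\doteq R_0t_0+2.$$

Three further parameters $\rho$, $\xi$ and $\pi$ are sufficiently large fixed powers of $\varepsilon/n$. They are chosen in this order, and before $N$.

We use the $\varepsilon$-net theorem [7]. For a class of sets of VC dimension $V$, a sample of size $C\pi^{-1}(V\log(1/\pi)+\log(1/\varepsilon'))$ meets every set of probability at least $\pi$, except with probability $\varepsilon'$. We may therefore assume that the batch meets every halfspace of probability at least $\pi$. We assume the same for the intersections of halfspaces with each facet of $\Omega$.

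### 4.1. The convex hull of the sample

**Lemma 5** (*The hull fills the support near the mean*). *Every $\mathbf p\in\Omega$ with $|\mathbf p-\boldsymbol\mu|\le R$ lies within distance $\xi$ of the convex hull of the $\mathbf s(t)$.*

**Proof.** By the separation theorem and the choice of $\pi$, it suffices to prove that every unit vector $\mathbf u$ satisfies

$$\Pr\big(\langle\mathbf u,\mathbf s-\mathbf p\rangle>-\xi\big)\ge(\xi/n)^C.\tag{12}$$

For intervals $E_j\subset I_j$ and numbers $\tau_j\in[0,1]$, consider the weight

$$\omega=\prod_j\Big(1-\tau_j+\tau_j\frac{\mathbf 1\{s_j\in E_j\}}{\Pr(s_j\in E_j\mid H)}\Big).$$

By $\mathcal A_1$, $\mathrm E\omega=1$ and $\mathrm E[\omega s_j]=(1-\tau_j)\mu_j+\tau_jm_j$, where $m_j\in E_j$ does not depend on the $\tau$'s. We choose the parameters as follows.

- If $|p_j-\mu_j|\le c_1/2$, let $E_j$ consist of the points at distance between $c_1/2$ and $c_1$ from $\mu_j$, on the side of $p_j$. Choose $\tau_j\le2|p_j-\mu_j|/c_1$ so that $\mathrm E[\omega s_j]=p_j$.
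- For the other indices, of which there are at most $4R^2/c_1^2$, take $\tau_j=1$ and an interval of length $c\xi$ containing $p_j$.

Then $|\mathrm E[\omega\mathbf s]-\mathbf p|\le\xi/2$. All the intervals lie in $[0,K+R+1]$, so $\mathcal A_2$ gives $\Pr(s_j\in E_j\mid H)\ge c|E_j|$. Using $\mathcal A_1$ again,

$$\mathrm E\omega^2\le\prod_j\big(1+C\tau_j^2/|E_j|\big)\le e^{CR^2}(C/\xi)^C.$$

The variable $Y=\langle\mathbf u,\mathbf s-\mathbf p\rangle+\xi$ has $\mathrm EY^4\le Cn^2$. Hölder's inequality gives

$$\xi/2\le\mathrm E[\omega Y]\le(\mathrm E\omega^2)^{1/2}(\mathrm EY^4)^{1/4}\Pr(Y>0)^{1/4},$$

which proves (12). □

### 4.2. Minimization under a linear constraint

Once $\mathcal L$ is fixed, draw $\mathbf z_0\sim\mathcal N(0,\eta^2\mathbf I)$ and let $\mathbf s_0=\bar{\mathbf s}+\mathbf M^{-1}\mathbf z_0$. With high probability, $|\mathbf s_0-\boldsymbol\mu|\le c_1/4$. For a unit vector $\mathbf a$, consider the linear program

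$$\hat\vartheta(\mathbf a)\doteq\min_{\langle\mathbf w,\mathbf a\rangle=1}\ \max_t\ \langle\mathbf w,\mathbf z_0-\mathbf z(t)\rangle.\tag{13}$$

Its objective is one side of the empirical LAE of [16], measured from a slightly randomized center. For a minimizer $\mathbf w$, put

$$\boldsymbol\alpha=\mathbf M^{-1}\mathbf a,\qquad\boldsymbol\delta=\mathbf M^{\mathrm T}\mathbf w,\qquad y=\langle\mathbf w,\mathbf z\rangle-\min_t\langle\mathbf w,\mathbf z(t)\rangle.$$

The output $y$ is an affine function of $\mathbf s$ with coefficients $\boldsymbol\delta$, and it is non-negative on the hull. We have $\langle\boldsymbol\delta,\boldsymbol\alpha\rangle=1$ and $|\alpha_j|\le\sqrt K$.

By duality, $\mathbf p\doteq\mathbf s_0-\hat\vartheta(\mathbf a)\boldsymbol\alpha$ is the point where the ray from $\mathbf s_0$ in the direction $-\boldsymbol\alpha$ leaves the hull, and $y(\mathbf p)=0$. Lemma 5, applied to $\boldsymbol\mu-c_1\boldsymbol\delta/|\boldsymbol\delta|$, shows that the objective is always at least $c_1|\boldsymbol\delta|/2$. Thus a minimizer exists, and

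$$\hat\vartheta(\mathbf a)\le t_0\ \Longrightarrow\ |\boldsymbol\delta|\le2t_0/c_1.\tag{14}$$

If $\langle\mathbf v_j,\mathbf a\rangle\ge c_0$, the choice $\mathbf w=\mathbf v_j/\langle\mathbf v_j,\mathbf a\rangle$ shows that $\hat\vartheta(\mathbf a)\le t_0$.

**Lemma 6** (*Discriminacy on the sample*). *With high probability, the following holds for every $\mathbf a\in\mathcal L$ with $\hat\vartheta(\mathbf a)\le t_0$ and $|\boldsymbol\alpha|\le R_0$. There are an index $j$ and a finite endpoint $e$ of $I_j$ such that*

$$|\delta_k|\le h^4\quad(k\ne j),\qquad|\delta_j(p_j-e)|\le h^4.\tag{15}$$

**Proof.** Fix $\mathbf a$, two indices and an endpoint for each. Consider the event that some point $\mathbf s_0-t\boldsymbol\alpha$, with $0\le t\le t_0$, has both coordinates within $\rho$ of these endpoints. It confines two coordinates of $\mathbf s_0$ to a set of area at most $C\rho$. Their joint density is at most $K/\eta^2$ by (5). The union of these events has probability at most $Cn^2|\mathcal L|\rho/\eta^2$. Hence, with high probability, at most one coordinate of $\mathbf p$ is within $\rho$ of an endpoint.

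Since $|\mathbf p-\boldsymbol\mu|\le R-1$, Lemma 5 and (14) give

$$\langle\boldsymbol\delta,\mathbf p'-\mathbf p\rangle=y(\mathbf p')\ge-C\xi\qquad(\mathbf p'\in\Omega,\ |\mathbf p'-\mathbf p|\le1).\tag{16}$$

Moving one coordinate by $\pm\rho$ shows that $|\delta_k|\le C\xi/\rho\le h^4$ for all indices but one, say $j$. Then $\langle\boldsymbol\delta,\boldsymbol\alpha\rangle=1$ forces $|\delta_j|\ge1/(2\sqrt K)$. By (16), $p_j$ cannot move by more than $C\xi/|\delta_j|$ within $I_j$ in the direction in which $y$ decreases. This is the second part of (15). □

### 4.3. Validation of an output

The algorithm cannot compute $|\boldsymbol\alpha|$. When this norm is large, (13) may return an edge that is due to the dependence. The following test detects such outputs.

Let $\tilde{\mathbf z}=(1,\mathbf z)$. On a fresh batch, estimate

$$\boldsymbol\Gamma\doteq\mathrm E\big[\mathbf 1\{y\le h\}\,\tilde{\mathbf z}\tilde{\mathbf z}^{\mathrm T}\big].$$

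With high probability the error has norm at most $h^2$. *Accept* $\mathbf w$ if the second smallest eigenvalue of the estimate is at least $h^{3/2}$.

**Lemma 7** (*Validity of the test*). *Let $\hat\vartheta(\mathbf a)\le t_0$.*

1. *If $|\boldsymbol\alpha|\le R_0$ and (15) holds, then $\mathbf w$ is accepted.*
2. *If $\mathbf w$ is accepted, there is an index $j$ such that $|\delta_k|<\eta$ for all $k\ne j$, $|\delta_j|\ge1/(2\sqrt K)$ and $|\alpha_j|\ge c$. If $I_j$ is a half-line, then $\delta_j>0$.*

**Proof.** The matrix $\boldsymbol\Gamma$ represents the form $Q(f)=\mathrm E[\mathbf 1\{y\le h\}f^2]$ on affine functions. Because of whitening, its eigenvalues agree within a factor four with those of $Q$ relative to $\mathrm Ef^2$.

*Part 1.* Consider the events

$$G=\{\iota_j=1,\ |\theta_j-e|\le ch\},\qquad G'=\Big\{\sum_{k\ne j}|s_k-p_k|\le h^{-2}\Big\}.$$

By (14) and (15), $y\le h$ on $G\cap G'$. The event $G$ is independent of $(s_k)_{k\ne j}$, and $G'$ fails with probability at most $Cnh^2$. If $f$ does not involve $s_j$, then (3) gives

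$$Q(f)\ge\Pr(G)(1-Cn^{3/2}h)\,\mathrm Ef^2\ge ch\,\mathrm Ef^2.$$

These functions form a subspace of codimension one. The second smallest eigenvalue is thus at least $ch$, and $\mathbf w$ is accepted.

*Part 2.* Suppose $|\delta_k|\ge\eta$. Let $e_k$ be the endpoint of $I_k$ toward which $y$ decreases, and put

$$G_k=\{y\le h,\ |s_k-e_k|>3h/\eta\}.$$

If there is no such endpoint, put $e_k=0$ and $G_k=\{y\le h\}$.

Define $L$ by $\sigma L^{\kappa_k}=\log(2/(\sigma h^4))$, so that $\Pr(s_k>L)\le h^4/2$. By $\mathcal A_1$ and $\mathcal A_2$, the law of $s_k$ given the other sources is at least $h^C\,dt$ on $I_k\cap[0,L+1]$.

From a point of $G_k$ with $s_k\le L$, move $s_k$ in the decreasing direction by any amount between $2h/\eta$ and $3h/\eta$. The point stays in $\Omega$ and $y$ becomes negative. Conditioning on the other sources gives

$$\Pr(y<0)\ge h^C\Pr(G_k,\ s_k\le L).$$

The halfspace $\{y<0\}$ contains no point of the third batch, so its probability is below $\pi$. For $\pi$ small enough, $\Pr(G_k)\le h^4$. It follows that

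$$Q(s_k-e_k)\le9h^2/\eta^2+Ch^2\le Ch^{8/5}.$$

If two coefficients had modulus at least $\eta$, then $Q(f)\le Ch^{8/5}\mathrm Ef^2$ would hold on a two-dimensional subspace, because $\mathrm{Cov}(\mathbf s)\succeq c\mathbf I$. The test would reject $\mathbf w$. If $\delta_k\le-\eta$ and $I_k$ is a half-line, then $\Pr(y\le h)\le h^4$. By (3), $Q(f)\le Cnh^2\mathrm Ef^2$ for all $f$, and the test again rejects $\mathbf w$.

Finally, $\langle\boldsymbol\delta,\boldsymbol\alpha\rangle=1$ gives $|\delta_j\alpha_j|\ge1/2$ for the one remaining index. The stated bounds follow from (5) and (14). □

## 5. Implementation

Table 1 gives the complete procedure. Deflation restricts only the trial direction $\mathbf a$, while $\mathbf w$ ranges over the whole space. Errors therefore do not accumulate, which was also the purpose of the loose orthogonality constraint in [16].

**Table 1.** Deflation procedure for dependent sources.

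> 1. Whiten the mixtures.
> 2. Repeat $n$ times:
>    - (a) Let $\mathcal U$ be the orthogonal complement of the vectors $\mathbf w$ accepted so far.
>    - (b) Maximize (7) under (8), and build the list $\mathcal L$ from (9).
>    - (c) Draw $\mathbf z_0$ and solve (13) for all $\mathbf a\in\mathcal L$. Keep the pair $(\mathbf a,\mathbf w)$ with the smallest value.
>    - (d) Test $\mathbf w$ on a fresh batch. If it is rejected, replace $\mathcal U$ with $\mathcal U\cap\mathbf a^\perp$ and return to (b).
> 3. Compute the dual basis of the $n$ accepted vectors and normalize its elements. Solve (13) for each of them, with the last $\mathbf z_0$.
> 4. Return the matrix with rows $\mathbf w^{\mathrm T}\mathbf V$, where $\mathbf w$ runs through the minimizers of Step 3.

**Proof of Theorem 1.** We show by induction that the accepted vectors satisfy the conclusion of Lemma 7(2) with distinct indices. Let $J$ be the set of these indices at the start of a round.

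*The initial subspace is admissible.* Each accepted vector equals $\sum_k\delta_k\mathbf v_k$, with one dominant coefficient. These vectors are linearly independent by diagonal dominance. The projector $\mathbf P_0$ of Step 2(a) thus has rank $d$. Applying it to the accepted vectors gives $|\mathbf P_0\mathbf v_j|\le2Kn\eta$ for $j\in J$.

*Rejections are few.* While $\mathcal U$ is admissible, Lemma 4 ensures that the selected direction has $\hat\vartheta(\mathbf a)\le t_0$. By Lemmas 6 and 7(1), a rejection implies $|\boldsymbol\alpha|^2>8K$. The directions rejected during one round are orthonormal and lie in the range of $\mathbf P_0$. Therefore

$$\sum_{\text{rejected}}|\boldsymbol\alpha|^2=\sum_{\text{rejected}}\sum_j\langle\mathbf v_j,\mathbf a\rangle^2\le\sum_j|\mathbf P_0\mathbf v_j|^2\le2Kd.$$

There are fewer than $d/4$ rejections. So $\mathcal U$ remains admissible, and some vector is accepted.

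*The source is new.* The index $j$ given by Lemma 7(2) has $|\alpha_j|\ge c$. Every index in $J$ has $|\alpha_j|\le2Kn\eta$, so $j\notin J$. This completes the induction.

*Final accuracy.* Consider the direction of Step 3 that corresponds to source $j$. Diagonal dominance and (5) give $|\alpha_k|\le Cn\eta$ for $k\ne j$ and $1/(2\sqrt K)\le|\alpha_j|\le\sqrt K$. Also $\alpha_j>0$ if $I_j$ is a half-line.

The ray therefore reaches a facet $\{s_j=e\}$ of $\Omega$ at a time at most $2K^{3/2}\le t_0$. Until then, the vector of its other coordinates stays within $c_1/2$ of $(\mu_k)_{k\ne j}$. Inequality (16) applies and gives $|\delta_k|\le C\xi\le\eta$ for $k\ne j$. Hence $\delta_j\alpha_j\ge1/2$. Since $\boldsymbol\delta^{\mathrm T}$ is a row of $\mathbf{BA}$, this proves (1) and the assertion on signs.

*Exact recovery.* Suppose that $\Pr(s_j=e\mid H)\ge\sigma$. By $\mathcal A_1$, intersecting an event that concerns the other sources with $\{s_j=e\}$ keeps at least a fraction $\sigma$ of its probability. Apply (12) to vectors $\mathbf u$ with $u_j=0$, and use the net property on this facet. The hull of the sample points that lie on the facet then contains, within the facet, the ball of radius $c_1-\xi$ around $(\mu_k)_{k\ne j}$.

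The ray meets the facet in the interior of that ball, so the meeting point is $\mathbf p$. The affine function $y$ is non-negative on the ball and vanishes at $\mathbf p$. Hence $\delta_k=0$ for all $k\ne j$.

Step 2(b) runs at most $n^2$ times, and fewer than $20n^2$ high-probability events have been used. The bounds on the failure probability and on the cost follow. □

## 6. Worst-case data and non-negative factorization

Since $H$ is arbitrary, it can be the time index. The signals then need not be stationary, or even random.

**Corollary 1** (*Smoothed factorization*). *Fix $0<\tau\le1$. There is a constant $C$, depending only on $\tau$, with the following property. Let $0<\varepsilon\le1/2$ and $N\ge(n/\varepsilon)^C$. Let $\mathbf S^0\in[0,1]^{n\times N}$ be any matrix, and let $\mathbf A$ be any matrix with $n$ linearly independent columns. Obtain $\mathbf S$ by perturbing the entries of $\mathbf S^0$ independently, in one of two ways:*

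- *(a) with probability $\tau$, the entry is replaced by a uniform draw from $[0,1]$;*
- *(b) the entry $s^0$ is replaced by $\max\{s^0+\tau g,0\}$, with $g$ standard Gaussian.*

*From $\mathbf X=\mathbf{AS}$, a polynomial number of operations yields a matrix $\mathbf B$ that satisfies (1) with probability at least $1-\varepsilon$. In case (b), with the same probability, $\mathbf A$ and $\mathbf S$ are recovered exactly, up to a permutation and positive scale factors.*

**Proof.** Assume first that $\mathbf A$ is square. Let $H$ be uniform on $\{1,\dots,N\}$, and let $\mathbf s$ be a freshly perturbed copy of column $H$ of $\mathbf S^0$. This vector is $\sigma$-regular for some $\sigma$ that depends only on $\tau$.

In case (a) this is immediate. In case (b), take $\kappa_j=2$. The conditional density on $(0,\infty)$ is at least $(2\pi\tau^2)^{-1/2}e^{-(t^2+1)/(2\tau^2)}$, the tail is Gaussian, and the atom at zero has mass at least $\Pr(g\le-1/\tau)$.

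Let $N_0$ be the number of observations that Theorem 1 requires for accuracy $\varepsilon/2$. Draw $N_0$ columns of $\mathbf X$ with replacement. They can be coupled with independent copies of $\mathbf{As}$ unless an index repeats. This happens with probability at most $N_0^2/N\le\varepsilon/2$, so Theorem 1 applies.

On the success event $\mathbf S$ has rank $n$. A rectangular $\mathbf A$ is therefore handled by keeping the first $n$ linearly independent rows of $\mathbf X$, which have the same indices as those of $\mathbf A$. In case (b), $\mathbf{BX}$ gives $\mathbf S$ up to the stated indeterminacies, and $\mathbf A$ follows by solving $\mathbf X=\mathbf{AS}$. □

No separability or scattering condition is imposed on $\mathbf S^0$, whose rows may even be identical. In case (a), a whole column is redrawn only with probability $\tau^n$. For large $n$, a sample of polynomial size thus typically contains no observation drawn from the independent model.

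## 7. Conclusion

Endpoints allow dependent sources to be separated in polynomial time. It suffices that the sources have light tails, are independent given some hidden variable, and keep a fixed amount of randomness throughout their supports. A divergence contrast supplies crude directions, and the empirical endpoint contrast converts them into sources. When the endpoints carry atoms of fixed conditional mass, the recovery is exact.

The result has limits. The exponent depends on $\sigma$ and has not been optimized, so the procedure is not proposed as a practical one. It does not account for the small sample sizes reported in [16], and it does not cover sensor noise or more sources than mixtures. It remains open whether conditional independence can be replaced by a lower bound on the law of each source given all the others.
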